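# A sharp threshold for the robustness of democratic consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of linear consensus models is democratic if the largest weight of an agent in the final value tends to zero. Fagnani and Delvenne gave conditions under which a fixed finite set of agents cannot destroy this property, and asked what happens when the set grows. We let any number of agents multiply the weights of their existing links by factors between $1$ and $\lambda$. The networks have $N$ agents and two-way links, and they look locally like one infinite vertex-transitive network of finite degree.

We prove that the infinite network determines a critical value $\lambda_c$. For $\lambda\le\lambda_c$, democracy survives even if every agent takes part. For $\lambda>\lambda_c$, the agents within distance $O(\log N)$ of any chosen agent can give it a weight bounded away from zero.

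For simple random walks on Cayley graphs of linear or virtually solvable groups, $\lambda_c>1$ holds exactly when the growth is exponential. This fails for general groups: on some Cayley networks, time-reversible perturbations need $\lambda\ge\sqrt2$ to break democracy, while irreversible ones succeed for every $\lambda>1$. Finally, for the simple random walk on the $d$-dimensional torus and fixed $\lambda>1$, the number of agents needed to break democracy has order $(\log N)^d$.

## 1 Introduction

### 1.1 Consensus

In the consensus dynamics $x(t+1)=Px(t)$, the entry $P_{ij}$ of the stochastic matrix $P$ is the credit that agent $i$ gives to agent $j$. If $P$ is irreducible and aperiodic, all opinions approach $\sum_j\pi_jx_j(0)$, where $\pi$ is the invariant probability of $P$. Thus $\pi_j$ measures the influence of agent $j$.

### 1.2 Democracy

A sequence $P^{(n)}$ of such matrices is *democratic* [10], or *wise* [12], if $\|\pi^{(n)}\|_\infty\to0$. Independent errors of bounded variance in the initial opinions then disappear from the consensus value. For time-reversible matrices, $\pi$ is explicit. Agents who adjust their weights individually usually destroy reversibility, and the formula is lost.

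Fagnani and Delvenne [10] proved that, under boundedness and irreducibility assumptions, reversible models stay democratic when the rows in a fixed finite set $W$ are modified. Their motivating example is a community with *homophily* $\lambda$, whose members multiply some of their weights by $\lambda$. The case of growing $W$ is one of their open problems.

### 1.3 Robust democracy and main result

We study this type of perturbation with no restriction on the size or shape of $W$. Each agent in $W$ may multiply each of its weights by its own factor in $[1,\lambda]$. Links are neither cut nor created. The network is assumed to look the same around all agents, as tori, Cayley graphs and regular graphs of large girth do.

Theorem 2 shows that there are exactly two regimes. Up to and including a critical homophily $\lambda_c$, the whole population acting together cannot break democracy. Above $\lambda_c$, a ball of logarithmic radius can. The main step is to show that if some perturbation makes the limit chain recurrent, however weakly, then an arbitrarily small increase of $\lambda$ confines it exponentially.

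A network therefore tolerates small errors in *all* its weights exactly when $\lambda_c>1$. Theorem 3 studies this condition for simple random walks. A spectral gap is not needed, but exponential growth is. Exponential growth suffices for linear and virtually solvable groups. It does not suffice for all groups, because irreversible perturbations can be strictly more powerful than reversible ones.

Theorem 4 shows that on tori the logarithmic ball has the optimal order of size, and it bounds the influence gained by any smaller set.

### 1.4 Applications and context

In opinion dynamics, $\lambda_c$ is the amount of favoritism that a society can absorb. In distributed averaging, it is the relative error in the gains below which no sensor can dominate the estimate.

Classical entrywise bounds [19] show that each consensus weight changes by at most a factor $\lambda^{2|W|}$. This gives democracy for $|W|=o(\log N)$. Como and Fagnani [6] bound the total variation distance between the two invariant probabilities through mixing times, entrance times and exit probabilities. Both [6] and [10] allow more general networks and more general changes of the rows than we do, but they require the perturbation to be localized.

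The closest model with all rows perturbed is the biased random walk of Azar, Broder, Karlin, Linial and Phillips [1]. That paper and [15] give lower bounds on how much a controller can increase a stationary probability. Olesker-Taylor, Sauerwald and Sylvester [20] show that expanders keep their spectral gap under small reversible perturbations.

Phase transitions are known for *prescribed* biases. Lyons [18] showed that the walk on a Cayley graph with bias $\lambda$ toward the root changes from transient to recurrent at the growth rate. Other prescribed biases are studied in [3] on lamplighter groups and in [21] on random graphs. Our threshold concerns all perturbations at once, and Theorem 3(c) shows that it can differ from that of Lyons. Our use of a finite-size criterion follows the example of sharpness proofs in percolation, such as [8].

### 1.5 Outline of the paper

Section 2 contains the definitions and statements. Section 3 proves the phase transition, Section 4 locates it, and Section 5 treats small sets $W$. Section 6 lists open problems.

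## 2 Assumptions, examples, and main results

### 2.1 Stochastic matrices and graphs

A *network* is an irreducible stochastic matrix $P$ on a finite or countable set $V$ with two properties: $P_{ij}>0$ if and only if $P_{ji}>0$, and all nonzero entries are at least some $\kappa>0$. We write $i\sim j$ if $i\ne j$ and $P_{ij}>0$. This defines a graph with distance $\operatorname{dist}$ and balls $B(i,R)$. The network is *homogeneous* if the permutations preserving $P$ act transitively on $V$.

The *simple random walk* on a regular graph gives equal weight to all neighbors. A common self-confidence weight on the diagonal is allowed. Cayley graphs are taken with respect to finite symmetric generating sets, acting on the right.

We write $\tau_i$ and $\tau_i^+$ for hitting and return times. On a finite network, $\pi_i=1/\mathbb E_i\tau_i^+$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the number of agents.

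### 2.2 Assumptions and formulation of the problem

**Definition 1.** Let $\lambda\ge1$. A *$\lambda$-perturbation of $P$ on $W\subseteq V$* is a matrix
$$\tilde P_{ij}=\frac{w_{ij}P_{ij}}{\sum_l w_{il}P_{il}},\qquad 1\le w_{ij}\le\lambda,\qquad w_{ij}=1\ \text{ for } i\notin W .$$
If $W$ is not specified, then $W=V$. The possible rows of $\tilde P$ are called *$\lambda$-admissible*.

We denote the invariant probability of $\tilde P$ by $\tilde\pi$. Entrywise,
$$\lambda^{-1}P\le\tilde P\le\lambda P.\tag{1}$$

We consider networks $P^{(n)}$ on $N_n<\infty$ agents under the following assumption.

**(H)** There are an infinite homogeneous network $P^{(\infty)}$ and integers $r_n\to\infty$ such that every ball of radius $r_n$ in $P^{(n)}$ is mapped onto a ball of radius $r_n$ in $P^{(\infty)}$ by a bijection preserving the center and the matrix entries.

Once $r_n\ge1$, all columns of $P^{(n)}$ have the same sum. Hence the unperturbed consensus weights are uniform.

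Now take any network, an integer $R\ge2$ and an agent $z$. Let $v_z(i)$ be the minimum, over $\lambda$-perturbations, of the probability that the chain started at $i$ is at distance at least $R$ from $z$ before hitting $z$. Put
$$q_\lambda(R)=\sup_z\,\max_{i\sim z}v_z(i).$$
This is nonincreasing in $R$ and in $\lambda$. The *critical homophily* of an infinite homogeneous network is
$$\lambda_c=\inf\{\lambda\ge1:\ q_\lambda(R)\to0\text{ as }R\to\infty\}.$$
For $\lambda>1/\kappa$, each step can be made to approach $z$ with probability at least $\lambda\kappa/(\lambda\kappa+1)>1/2$. Hence $\lambda_c\le1/\kappa$.

### 2.3 Examples

The simple random walks on the following graphs satisfy (H).

**Example 1.** The tori $\mathbb Z_n^d$, with limit $\mathbb Z^d$.

**Example 2.** Connected $\Delta$-regular graphs whose girth tends to infinity, with the $\Delta$-regular tree as limit.

**Example 3.** The cube-connected cycles. An agent is a pair $(x,j)\in\{0,1\}^n\times\mathbb Z_n$, and its neighbors are obtained by flipping $x_j$ or changing $j$ by $\pm1$. The diameter is $O(\log N_n)$. The spectral gap tends to zero, since $j$ performs a lazy walk on a ring. The limit is a Cayley graph of the lamplighter group $\mathbb Z_2\wr\mathbb Z$, which is solvable and has exponential growth.

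### 2.4 Main results

**Theorem 2.** *Assume (H), and let $\lambda_c$ be the critical homophily of $P^{(\infty)}$. The following hold for large $n$, with constants depending only on $\lambda$ and $P^{(\infty)}$.*

*(a) If $\lambda<\lambda_c$, every $\lambda$-perturbation of $P^{(n)}$ satisfies $\|\tilde\pi\|_\infty\le C/r_n$.*

*(b) If $\lambda=\lambda_c$, every $\lambda$-perturbation of $P^{(n)}$ satisfies $\|\tilde\pi\|_\infty\le C/\log r_n$.*

*(c) If $\lambda>\lambda_c$, then for every agent $o$ there is a $\lambda$-perturbation of $P^{(n)}$ on $B(o,C\log N_n)$ with $\tilde\pi_o\ge c$.*

For an infinite vertex-transitive graph, let $\gamma=\lim_R|B(o,R)|^{1/R}$ be the growth rate. Let $\rho=\limsup_t((P^t)_{oo})^{1/t}$ be the spectral radius of the simple random walk without self-confidence.

**Theorem 3.** *Consider simple random walks on infinite, connected, vertex-transitive graphs of finite degree.*

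*(a) We always have $1/\rho\le\lambda_c\le\gamma$.*

*(b) On a Cayley graph of a linear or virtually solvable group, $\lambda_c>1$ if and only if $\gamma>1$.*

*(c) There are finite Cayley graphs satisfying (H) whose limit is a Cayley graph with $\gamma\ge\sqrt2$ and $\lambda_c=1$. On these graphs, every sequence of time-reversible $\lambda$-perturbations with $\lambda<\sqrt2$ is democratic.*

Part (a) is elementary, and its upper bound comes from the walk in [18]. It gives $\lambda_c=1$ in Example 1. In Example 2 we have $\lambda_c=\Delta-1$, since on the tree a step approaches the root with probability at most $\lambda/(\lambda+\Delta-1)$. In Example 3, part (b) gives $\lambda_c>1$ despite the vanishing spectral gap.

**Theorem 4.** *Fix $\lambda>1$. Consider $\lambda$-perturbations, on at most $k\ge1$ agents, of the simple random walk on a graph with $N$ vertices.*

*(a) On the torus $\mathbb Z_L^d$, if $k\le c(\log N)^d$, every such perturbation satisfies*
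$$\max_{i,j}\tilde\pi_i/\tilde\pi_j\le\exp(Ck^{1/d}).$$
*Conversely, for every $k$ some such perturbation has $\|\tilde\pi\|_\infty\ge c\min\{1,\exp(ck^{1/d})/N\}$. The constants depend only on $\lambda$ and $d$.*

*(b) On a Cayley graph of degree $\Delta$ and diameter at most $C_0\log N$, every such perturbation satisfies $\max_{i,j}\tilde\pi_i/\tilde\pi_j\le(2k)^C$, where $C=C(\lambda,\Delta,C_0)$.*

So breaking democracy takes $\Theta((\log N)^d)$ agents on the torus, and at least $N^c$ agents on the graphs in (b). For bounded $k$, all weights remain of order $1/N$. In these cases, this is the stronger form of democracy proposed in [10].

## 3 Escape probabilities and the phase transition

A *$\lambda$-control* chooses at each step a $\lambda$-admissible row for the current state, as a function of the past trajectory. We use a standard fact from dynamic programming [4]. Let $A$ be a finite proper subset of $V$. The minimal probability of leaving $A$ into a prescribed set and the minimal mean exit time from $A$, taken over all $\lambda$-controls, are each attained by a single $\lambda$-perturbation, simultaneously for all starting points. The same is true when only the rows in $W$ may be changed.

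In particular, on an infinite homogeneous network, $\lambda\ge\lambda_c$ as soon as some $\lambda$-control hits a given agent almost surely from each of its neighbors.

The first result says that a little extra homophily turns a small escape probability into an exponentially smaller one.

**Proposition 5.** *In any network, if $q_\lambda(R)\le\eta$ with $0<\eta<1/2$, then for every $\delta>0$,*
$$q_{\lambda e^\delta}\big(\lceil R/\eta\rceil\big)\le\frac{e^\delta-1}{e^{\delta/(2\eta)}-1}.$$

**Proof** Fix an agent $o$. We join the functions $v_z$ along chains by putting
$$u(i)=\inf\Big\{\sum_{l=1}^m\big(v_{z_l}(z_{l-1})+\eta\big):\ m\ge0,\ z_0=i,\ z_m=o\Big\},$$
where the $z_l$ are arbitrary agents. Then $u(o)=0$, and
$$u(j)\le v_z(j)+\eta+u(z)\qquad\text{for all }j,z.\tag{2}$$
Hence $|u(i)-u(j)|\le2\eta$ for $i\sim j$. Every link of a chain costs at least $\eta$, and a link of length at least $R$ costs at least $1$. So $u(i)\ge1$ whenever $\operatorname{dist}(i,o)\ge R/\eta$.

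Let $i\ne o$. For each $z\ne i$, some $\lambda$-admissible row $p$ at $i$ satisfies $\sum_jp_jv_z(j)\le v_z(i)$. Indeed, the optimal row works if $\operatorname{dist}(i,z)<R$, and otherwise $v_z(i)=1$. By (2),
$$\sum_jp_ju(j)\le v_z(i)+\eta+u(z).$$
The infimum of the right side over $z\neq i$ is $u(i)$. By compactness, some admissible row $p$ therefore satisfies $\sum_jp_ju(j)\le u(i)$.

Put $\varphi=\exp(\delta u/(2\eta))$ and $x_j=\log(\varphi(j)/\varphi(i))$. Then $|x_j|\le\delta$ on the support of $p$. Define a new row by
$$p'_j\ \propto\ p_j\,\frac{x_j}{e^{x_j}-1},$$
where the fraction equals $1$ at $x_j=0$. On $[-\delta,\delta]$ this fraction is positive and decreasing, and its extreme values have ratio $e^\delta$. So $p'$ is $\lambda e^\delta$-admissible. Moreover, $\sum_jp'_j(e^{x_j}-1)$ is a positive multiple of $\sum_jp_jx_j\le0$.

With these rows, $\varphi(X_t)$ is a supermartingale until $\tau_o$. The function $\varphi$ equals $1$ at $o$, is at most $e^\delta$ at the neighbors of $o$, and is at least $e^{\delta/(2\eta)}$ at distance $\lceil R/\eta\rceil$. Optional stopping gives the claim. ∎

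The second result is a finite-size criterion.

**Proposition 6.** *In any network, suppose that $Rq_\lambda(R)\le1/4$ for some $R\ge2$. Then for every $o$ there is a $\lambda$-control such that, for all $i$ and $L$,*
$$\mathbb E_i\tau_o\le C\operatorname{dist}(i,o),\qquad \mathbb P_i\Big(\max_{t\le\tau_o}\operatorname{dist}(X_t,o)\ge L\Big)\le e^{1-(L-\operatorname{dist}(i,o))/R}.$$
*Here $C$ depends only on $R,\kappa,\lambda$.*

**Proof** The control works in stages. At the start of a stage, choose a neighbor $z$ of the current state that is closer to $o$. Use the optimal perturbation for $v_z$ until the walk hits $z$ or is at distance $R$ from $z$. From every state of the stage, $z$ is hit within $R$ steps with probability at least $(\kappa/\lambda)^R$. So stages have bounded mean duration.

Let $\xi$ be the change in the distance to $o$ over one stage. Always $\xi\le R$, and $\xi=-1$ with conditional probability at least $1-1/(4R)$. Therefore, conditionally on the past,
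$$\mathbb E\xi\le-\tfrac12,\qquad \mathbb Ee^{\xi/R}\le e^{-1/R}+\frac e{4R}\le1 .$$
The first inequality bounds the mean number of stages by $2\operatorname{dist}(i,o)$. To reach distance $L$, the walk must begin some stage at distance at least $L-R$. The second inequality and the maximal inequality for supermartingales bound the probability of this event as claimed. ∎

**Corollary 7.** *Consider an infinite homogeneous network. If $\lambda>\lambda_c$, then $Rq_\lambda(R)\le1/4$ for some $R\ge2$. If $\lambda_c>1$, then $Rq_{\lambda_c}(R)\ge1/4$ for all $R\ge2$.*

**Proof** Take $\lambda_c<\lambda_0<\lambda$. Choose $\eta_0\le1/4$ so small that $\lambda_0e^{2\sqrt{\eta_0}}\le\lambda$, and that the bound of Proposition 5 with $\delta=\sqrt\eta$ is at most $\eta^3$ for all $\eta\le\eta_0$. Choose $R_0$ with $q_{\lambda_0}(R_0)\le\eta_0$, and define
$$\eta_{m+1}=\eta_m^3,\qquad R_{m+1}=\lceil R_m/\eta_m\rceil,\qquad\lambda_{m+1}=\lambda_me^{\sqrt{\eta_m}}.$$
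By induction, $q_{\lambda_m}(R_m)\le\eta_m$. Since $\sum_m\sqrt{\eta_m}\le2\sqrt{\eta_0}$, we have $\lambda_m\le\lambda$. Finally,
$$R_{m+1}\eta_{m+1}\le2R_m\eta_m^2\le R_m\eta_m/2 .$$
Hence $R_mq_\lambda(R_m)\to0$, which proves the first claim.

Now suppose that $\lambda_c>1$ and $Rq_{\lambda_c}(R)<1/4$. Replace the optimal factors $w_{ij}$ by $w_{ij}^s$, with $s<1$ close to $1$. Exit probabilities from a finite ball depend continuously on $s$. So, by homogeneity, $Rq_{\lambda'}(R)\le1/4$ for some $\lambda'<\lambda_c$. Proposition 6 then gives $q_{\lambda'}(L)\to0$, a contradiction. ∎

**Proof (of Theorem 2)** By (H), the networks $P^{(n)}$ and $P^{(\infty)}$ have the same $q_\lambda(R)$ for $R\le r_n$, and every agent $z$ attains the supremum defining it. So, under any $\lambda$-perturbation, the chain started at $z$ reaches distance $R$ before returning with probability at least $(\kappa/\lambda)q_\lambda(R)$. On this event $\tau_z^+>R$. Therefore
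$$\frac1{\tilde\pi_z}=\mathbb E_z\tau_z^+\ge\frac\kappa\lambda\sum_{R=2}^{r_n}q_\lambda(R).$$
If $\lambda<\lambda_c$, the terms are bounded below, which gives (a). If $\lambda=\lambda_c>1$, Corollary 7 gives (b). If $\lambda=\lambda_c=1$, then $\tilde\pi$ is uniform and (b) is trivial.

For (c), first consider the unperturbed chain. For $j\sim l$ we have $N_n=\mathbb E_l\tau_l^+\ge\kappa\,\mathbb E_j\tau_l$. Summing along a path shows that all its mean hitting times are at most $N_n^2/\kappa$.

Take $R$ from Corollary 7, assume $r_n\ge R$, and put $L=\lceil2R\log N_n\rceil+1$. From a neighbor $i$ of $o$, use the control of Proposition 6 until the walk hits $o$ or reaches distance $L$. In the second case, use $P^{(n)}$ from then on. This control changes rows only in $B(o,L)$, and
$$\mathbb E_i\tau_o\le C+e^{1-(L-1)/R}N_n^2/\kappa\le C+e/\kappa .$$
By dynamic programming, a single $\lambda$-perturbation on $B(o,L)$ satisfies this bound for all $i\sim o$. For this perturbation, $1/\tilde\pi_o\le1+C+e/\kappa$. ∎

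## 4 Critical homophily, growth and time-reversibility

Self-confidence only delays the walk and does not affect $q_\lambda$. We therefore omit it when computing $\lambda_c$.

### 4.1 General bounds

Consider a connected $\Delta$-regular graph, possibly with loops and multiple edges. The *homesick walk* toward $y$ [18] puts the factor $\lambda$ on the steps that approach $y$. It is reversible, with conductances $\lambda^{-\min\{\operatorname{dist}(i,y),\operatorname{dist}(j,y)\}}$. The effective conductance from $y$ to distance $D$ is at most the total conductance of the edges between distances $D-1$ and $D$. Hence, for $i\sim y$,
$$\mathbb P_i(\text{reach distance }D\text{ from }y\text{ before hitting }y)\le\Delta\,|B(y,D)|\,\lambda^{1-D}.\tag{3}$$

**Proof (of Theorem 3(a))** The upper bound follows from (3). If $\lambda>\lambda_c$, Corollary 7 and Proposition 6 give a control that returns to $o$ infinitely often. By (1), every control satisfies $\mathbb P_o(X_t=o)\le\lambda^t(P^t)_{oo}$. These numbers are thus not summable, so $\lambda\rho\ge1$. ∎

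### 4.2 Linear and solvable groups

In Example 3, a walk that goes to switch off its farthest lamp overshoots and lights lamps farther out. A weak bias cannot prevent this. We prove a general version of this statement with the help of a consequence of results of Groves and Tits; see [5, Theorem 1.6, Lemma 2.2 and Section 5].

**(G)** Let $\Gamma$ be finitely generated and virtually solvable, but not virtually nilpotent. Then some finite-index subgroup $\Gamma_0$ has a homomorphism $g\mapsto(x\mapsto a(g)x+b(g))$ to the affine group of a local field, whose image is non-abelian and for which $|a(g)|\ne1$ for some $g$.

**Proof (of Theorem 3(b))** If $\gamma=1$, use part (a). Suppose that $\gamma>1$, so the group $\Gamma$ is not virtually nilpotent. A finitely generated linear group is virtually solvable or contains a non-abelian free group [22]. In the second case $\rho<1$ [16], and part (a) applies. So we may use (G).

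*Step 1: excursions.* Cut a trajectory started in $\Gamma_0$ at its successive visits to $\Gamma_0$. Each piece, called an excursion, is a word $\omega$ of length $\ell\ge1$ representing an element $z\in\Gamma_0$. Let $\mu$ be the law of $\omega$ for the unperturbed walk. Under $\mu$, the law of $z$ is symmetric and its support generates $\Gamma_0$. There are finitely many cosets, so $\sum_\omega\mu(\omega)e^{2\sigma\ell}<\infty$ for some $\sigma>0$.

Under a $\lambda$-control, the conditional law $\tilde\mu$ of the next excursion satisfies $\lambda^{-\ell}\mu\le\tilde\mu\le\lambda^\ell\mu$. By dominated convergence,
$$\sum_\omega|\tilde\mu(\omega)-\mu(\omega)|\,e^{\sigma\ell}\to0\qquad\text{as }\lambda\downarrow1,\tag{4}$$
uniformly in the control and in the past. The same holds for any fixed number of consecutive excursions.

*Step 2: a Lyapunov function.* On $\Gamma_0$, define
$$A=\log|a|,\qquad F=\log(|a|+|b|),\qquad D=F-A=\log(1+|b/a|).$$
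We have $a(gz)=a(g)a(z)$ and $b(gz)=b(g)+a(g)b(z)$. Since $\Gamma_0$ has finite index, $z$ is a product of $O(\ell)$ generators of $\Gamma_0$. Hence $|A(z)|\le C\ell$ and $|a(z)|+|b(z)|\le e^{C\ell}$, which gives
$$F(gz)-F(g)\le\log\big(1+e^{-D(g)+C\ell}\big).$$
Applying this also to the pair $(gz,z^{-1})$ shows that $F$ and $D$ change by at most $C\ell$. Applying it once more, with $D(gz)\ge D(g)-C\ell$, gives
$$|F(gz)-F(g)|\le\log\big(1+e^{-D(g)+C_1\ell}\big)\le\frac1{2\theta}\,e^{-2\theta D(g)+2\theta C_1\ell}\tag{5}$$
for $0<\theta\le1/2$. We take $C_1$ so large that also $|A(z)|\le C_1\ell$. Fix $\theta$ with $3\theta C_1\le\sigma$, and put
$$f=F+e^{-\theta D}.$$
Then $|f(gz)-f(g)|\le C\ell$. The function $f$ is unbounded above, because $f\ge A$.

*Step 3: large $D$.* Since $D(gz)=D(g)-A(z)+F(gz)-F(g)$, inequality (5) gives
$$f(gz)-f(g)\ge e^{-\theta D(g)}\big(e^{\theta A(z)}-1\big)-\theta^{-1}e^{-2\theta D(g)}e^{\sigma\ell}.$$
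Under $\mu$, the variable $A(z)$ is symmetric and not identically zero. So $e^{\theta A(z)}-1$ has positive mean. By (4), there is $D_0$ such that, for all $\lambda$ close to $1$, one excursion from a state with $D(g)\ge D_0$ does not decrease $f$ in mean.

*Step 4: small $D$.* Let $Z_T$ be the product of $T$ independent unperturbed excursions. Choose possible values $z,z'$ of an excursion whose affine maps do not commute, and put $y=zz'$ and $y'=z'z$. Then $a(y)=a(y')$ and $b(y)\neq b(y')$. For all $g,x\in\Gamma_0$,
$$\frac{b(gyx)}{a(gyx)}-\frac{b(gy'x)}{a(gy'x)}=\frac{b(y)-b(y')}{a(y)a(x)}.$$
It follows that $D(gyx)+D(gy'x)\ge(-A(x)-C)_+$. Conditioning on the first two excursions, we get
$$\mathbb E\,D(gZ_T)\ge c\,\mathbb E\big(-A(Z_{T-2})-C\big)_+ .$$
The right side does not depend on $g$, and it tends to infinity by the central limit theorem.

Since $\mathbb EA(Z_T)=0$, we have $\mathbb Ef(gZ_T)-f(g)\ge\mathbb ED(gZ_T)-D(g)-1$. Fix $T$ such that this is at least $1$ whenever $D(g)<D_0$. By (4), for $\lambda$ close to $1$, a sequence of $T$ controlled excursions from such a state does not decrease $f$ in mean.

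*Step 5: conclusion.* Fix $\lambda>1$ for which Steps 3 and 4 hold, and suppose that $\lambda>\lambda_c$. By Corollary 7 and Proposition 6, some control hits the identity $e$ in finite mean time from every $g\in\Gamma_0$. After that time, let the walk run unperturbed.

Group the excursions into blocks. A block has one excursion if $D\ge D_0$ at its start, and $T$ excursions otherwise. Let $Y_m$ be the position after $m$ blocks. Then $f(Y_m)$ is a submartingale whose increments have bounded conditional absolute mean.

Let $M$ be the index of the block during which $e$ is first hit. Since $\mathbb EM<\infty$, optional stopping gives $f(g)\le\mathbb Ef(Y_M)$. At most $T$ excursions separate the visit to $e$ from $Y_M$, so $\mathbb Ef(Y_M)\le f(e)+CT$. This contradicts the unboundedness of $f$. Hence $\lambda_c\ge\lambda>1$. ∎

### 4.3 A fragile network of exponential growth

We now build a lamplighter network in which each lamp can be reached without overshooting. Let $H$ be the group of transformations of $\{0,1\}^{\mathbb N}$ generated by $\mathsf a$, which flips the first digit, and by
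$$\mathsf b=(\mathsf a,\mathsf b),\qquad\mathsf c=(\mathsf a,\mathsf d),\qquad\mathsf d=(1,\mathsf c).$$
Here $g=(g_0,g_1)$ means that $g(x\omega)=x\,g_x(\omega)$. The elements $\mathsf b,\mathsf c,\mathsf d$ are commuting involutions, and $\mathsf b=\mathsf{cd}$. This is the Grigorchuk group of the sequence $0101\ldots$, and it has subexponential growth [13]; see also [9]. Put $\mathsf t=\mathsf{ab}$.

**Proposition 8.** *The group $H$ acts on $\mathbb Z$ with the following properties.*

*(i) $\mathsf t(i)=i+1$, and $|s(i)|\le|i|+1$ for $s\in\{\mathsf a,\mathsf b,\mathsf c,\mathsf d,\mathsf t^{\pm1}\}$.*

*(ii) For $Q=2^n$, the group permutes the residue classes modulo $Q$. Every nontrivial element moves some class if $n$ is large.*

*(iii) For each $Q=2^n$ there is a positive multiple $M$ of $Q$ such that, for every class modulo $Q$, some element of $H$ translates this class by $M$ and fixes all other integers.*

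**Proof** We have $\mathsf t^2=(\mathsf t^{-1},\mathsf t)$. By induction, $\mathsf t^{2^n}$ fixes every prefix of length $n$ and acts after it as $\mathsf t^{\pm1}$, which flips the next digit. So the sequences $\mathsf t^i(111\ldots)$ are distinct, and we identify them with the integers $i$. Prefixes of length $n$ correspond to classes modulo $2^n$.

Since $\mathsf b$ fixes $111\ldots$ and $\mathsf{btb}=\mathsf t^{-1}$, we get $\mathsf b(i)=-i$ and $\mathsf a(i)=1-i$. Each of $\mathsf c,\mathsf d$ sends any sequence either to itself or to its image under $\mathsf b$. This proves (i) and (ii).

For (iii), we use the standard branching argument. Let $K$ be the normal closure of $(\mathsf{ac})^2$. The quotient $H/K$ is generated by $\mathsf a$, $\mathsf d$ and the central involution $\mathsf c$. Since $(\mathsf{ad})^2=(\mathsf c,\mathsf c)$ has order two, $H/K$ has some finite order $m$. Hence $\mathsf t^m\in K$.

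The commutator of $(\mathsf{ca})^2=(\mathsf{ad},\mathsf{da})$ with $\mathsf d$ is $(1,(\mathsf{ac})^2)$, and it lies in $K$. The second coordinates of $\mathsf b,\mathsf c,\mathsf d,\mathsf{aba}$ generate $H$. Conjugating by these elements, and then by $\mathsf a$, gives $K\times K\subseteq K$. By induction, $H$ contains the transformation that agrees with $\mathsf t^{m2^n}$ after one given prefix of length $n$ and is the identity elsewhere. Take $M=m2^n$. ∎

Let $\Gamma$ be the permutational wreath product of $\mathbb Z_2$ by this action, a construction whose growth is studied in [2]. Its elements are pairs $(f,g)$, where $g\in H$ and $f:\mathbb Z\to\mathbb Z_2$ is a finitely supported configuration of lamps. We use seven generators. The six in (i) multiply $g$ on the right. The seventh, $\mathsf s$, switches the lamp at $g(0)$.

**Proof (of Theorem 3(c))** *Growth and reversible perturbations.* The $2^m$ words $\mathsf s^{\epsilon_1}\mathsf t\cdots\mathsf s^{\epsilon_m}\mathsf t$, with $\epsilon_l\in\{0,1\}$, represent distinct elements. So $\gamma\ge\sqrt2$.

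Sum the lamps over each class modulo $2^n$, and retain only the action of $g$ on the classes. This gives finite quotients of $\Gamma$. By (ii), each nontrivial element survives for large $n$, so their Cayley graphs satisfy (H).

In a reversible $\lambda$-perturbation, the flows $\tilde\pi_i\tilde P_{ij}$ on adjacent edges differ by a factor of at most $\lambda$. Thus $\tilde\pi_j\ge c\lambda^{-\operatorname{dist}(i,j)}\tilde\pi_i$. Summing over a ball gives $\tilde\pi_i\le C\lambda^{r_n}/|B(i,r_n)|$, which tends to zero for $\lambda<\gamma$.

It remains to find, for each $\lambda>1$, a $\lambda$-control on $\Gamma$ that hits the identity almost surely.

*Following a path.* For $p\in\mathbb Z$, let $\mathcal Y_p$ be the quotient of the Cayley graph that records only $(f(p),g)$. Its balls are at most twice as large as those of $H$. The walk can follow any path in $\mathcal Y_p$ in stages: in each stage, it is homesick in $\mathcal Y_p$ toward the next vertex of the path, until it hits that vertex.

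Let $D$ be the largest distance from the target during a stage. By (3) and subexponential growth, stages end almost surely and, conditionally on the past,
$$\mathbb E\big[(2D+2)\mathbf 1_{\{D\ge m\}}\big]\le Ce^{-cm}\qquad(m\ge0).\tag{6}$$
These constants depend only on $\lambda$. If the target has $H$-coordinate $g$, then by (i) only lamps in $g([-D,D])$ are switched during the stage.

*A path to the lamp $p$.* Fix $Q=2^n$, and let $\ell$ bound the word lengths of the elements in (iii). Fix an integer $J_0\ge\ell$. Suppose that $p\ge p_0:=Q+2(J_0+M)$, and write $p=J+kM$ with $J_0\le J<J_0+M$. Let $r$ be the element of (iii) for the class of $p$. Consider the path
$$e,\ r,\ r^2,\dots,\ r^k,\ r^k\mathsf t,\ r^k\mathsf t^2,\dots,\ r^k\mathsf t^J$$
in $H$, where each multiplication by $r$ is expanded into at most $\ell$ generators. Its last vertex sends $0$ to $p$.

We assign to each vertex $g$ of the path a *margin* $m(g)$ with the following property.

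> Every lamp in $g([-D,D])$ has absolute value at most $p+D$. If $D<m(g)$, each of these lamps other than $p$ has absolute value less than $p$.

First let $g=r^{k'}v$, where $k'<k$ and $v$ has length at most $\ell$. Then $|g(i)|\le|i|+\ell+k'M$. So we can take
$$m(g)=J-\ell+(k-k')M.$$

Next let $g=r^k\mathsf t^j$ with $0\le j\le J$. Then $|g(i)|\le|i|+p$, and we take
$$m(g)=Q+J-j.$$
To check this, suppose that $|i|<m(g)$. If $i+j\not\equiv p\pmod Q$, then $|g(i)|=|i+j|<Q+2J\le p$. Otherwise $g(i)=p+(i+j-J)$, where $i+j-J$ is a multiple of $Q$ smaller than $Q$. Hence $g(i)\le p$. Also $g(i)\ge i>-p$, as required.

For $p\le-p_0$, use the mirror-image construction with $r^{-1}$ and $\mathsf t^{-1}$.

*Switching off the lamps.* Give the lamps $0,1,-1,2,-2,\dots$ the ranks $0,1,2,3,4,\dots$. In a state $(f,e)$, let $p$ be the lit lamp of highest rank $Z$, and suppose that $|p|\ge p_0$. A *round* follows the path in $\mathcal Y_p$ that goes out along the path above, switches $p$ off, and comes back the same way. It ends in a state $(f',e)$ with $f'(p)=0$. By the property of the margins, the new highest rank $Z'$ satisfies
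$$Z'\le Z-1+\sum_{\text{stages}}(2D+2)\mathbf 1_{\{D\ge m(g)\}},$$
where $Z'=0$ if no lamp is lit.

Each vertex of the path serves as a target at most twice. Summing (6) over the margins gives
$$\mathbb EZ'\le Z-1+Ce^{-cQ}+C\ell\,e^{-c(J_0-\ell)},$$
where $c,C$ still depend only on $\lambda$. Choose first $Q$, which determines $\ell$ and $M$, and then $J_0$, so that $\mathbb EZ'\le Z-1/2$.

From any state, we can first bring $g$ to $e$ by following a path, and then perform rounds. By the negative drift, the walk almost surely reaches the finite set of states $(f,e)$ with $f$ supported in $(-p_0,p_0)$. From this set, the unperturbed walk hits the identity within a fixed number of steps with probability bounded below. If it fails, we start again. This control hits the identity almost surely, so $\lambda_c\le\lambda$. Since $\lambda>1$ was arbitrary, $\lambda_c=1$. ∎

## 5 Perturbations on small sets

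Let $P$ be the simple random walk on a finite Cayley graph of degree $\Delta$, perturbed on a set $W$ with $|W|\le k$. Put
$$h_i=\frac{\tilde\pi_i}{\sum_lw_{il}P_{il}},\qquad J_{ij}=h_iw_{ij}-h_jw_{ji}\quad(i\sim j).$$
Then $h_i\le\tilde\pi_i\le\lambda h_i$, and invariance of $\tilde\pi$ says that $\sum_{j\sim i}J_{ij}=0$. In particular, $h_j\le\Delta\lambda h_i$ for $i\sim j$.

Dividing the invariance equation by $h_i$ and summing over $i$ gives $\sum_{\text{edges}}J_{ij}(1/h_j-1/h_i)=0$. An edge that does not touch $W$ contributes $(h_i-h_j)^2/(h_ih_j)$. Each of the at most $\Delta k$ other edges contributes $O(1)$. Hence
$$\sum_{\text{edges}}(\log h_i-\log h_j)^2\le\sum_{\text{edges}}\frac{(h_i-h_j)^2}{h_ih_j}\le Ck.\tag{7}$$

Let $\operatorname{rad}(v)$ be the least radius of a ball with at least $\min\{v,N\}$ vertices. The next estimate uses the averaging method of [7].

**Proposition 9.** *Let $p\ge1$. Let $u$ be a function on a finite Cayley graph such that $|u_i-u_j|\le1$ on edges and $\sum_{\rm edges}|u_i-u_j|^p\le k$. Then*
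$$\max u-\min u\le C\sum_{j\ge0}2^{-j/p}\operatorname{rad}(2^{j+1}k).$$

**Proof** Let $S_r$ denote averaging over balls of radius $r$. Writing each element of a ball as a word of length at most $r$ gives
$$\|S_ru-u\|_\infty\le r,\qquad\|S_ru-u\|_p\le2rk^{1/p}.$$
Also $\|S_r\phi\|_\infty\le|B(e,r)|^{-1/p}\|\phi\|_p$ for every $\phi$.

Put $R_j=\operatorname{rad}(2^jk)$ and $u^{(j)}=S_{R_0}\cdots S_{R_j}u$. Then $\|u-u^{(0)}\|_\infty\le R_0$. As long as $2^jk<N$,
$$\|u^{(j+1)}-u^{(j)}\|_\infty\le\|S_{R_j}(S_{R_{j+1}}u-u)\|_\infty\le2\cdot2^{-j/p}R_{j+1}.$$
Once $2^jk\ge N$, the function $u^{(j)}$ is constant. Summing proves the claim. ∎

On the torus, $\operatorname{rad}(v)\le Cv^{1/d}$, so the sum is $O(k^{1/d})$ if $p<d$. In dimension two we therefore need an exponent below the one in (7). We obtain it from a stream function, as in the theory of generalized analytic functions [23], combined with the Lipschitz truncation method of [17, 11].

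**Proposition 10.** *On $\mathbb Z_L^2$, suppose that $k\le L^{1/4}$ and $\max h/\min h\le L^{1/4}$. Then $\max h/\min h\le\exp(C\sqrt k)$, where $C\ge1$ depends only on $\lambda$.*

**Proof** *Step 1: a stream function.* Let $\bar J$ be the translation-invariant flow with the same horizontal and vertical averages as $J$. The differences $h_i-h_j$ average to zero in each direction. Hence, with $\delta=L^{-3/2}$,
$$|\bar J_{ij}|\le Ck\max h/L^2\le C\delta\min h.$$
The flow $J-\bar J$ has zero divergence and zero flux across both cycles of the torus. So there is a function $\psi$ on the faces with
$$\psi(\text{left of }i\to j)-\psi(\text{right of }i\to j)=\bar J_{ij}-J_{ij}.$$
Normalize $\psi$ to vanish on a face incident to a minimum point of $h$.

A *corner* is a pair $(i,f)$ of a vertex and an incident face. Placed at the points $i+(\pm\frac14,\pm\frac14)$, the corners form a torus $\mathbb T\cong\mathbb Z_{2L}^2$. Its square cells are centered at vertices, faces or edges of the original torus. Every side belongs to exactly one edge cell.

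Define $\Phi(i,f)=h_i+\mathrm i\,\psi(f)$. This has positive real part, so we can take its principal logarithm $g=\alpha+\mathrm i\,\theta$. For a cell $Q$, let $|\nabla g|_Q$ be the largest absolute increment of $g$ along its sides. Along the sides of the cell of an edge $ij$, the increments of $\Phi$ have moduli $|h_i-h_j|$ and $|J_{ij}-\bar J_{ij}|$. Those of $g$ are at most these numbers divided by $\min\{h_i,h_j\}$. So (7) gives
$$|\nabla g|_Q\le C,\qquad\sum_Q|\nabla g|_Q^2\le Ck.\tag{8}$$

*Step 2: signed areas.* For a complex function $\Psi$ on $\mathbb T$, let $\operatorname{ar}_Q\Psi$ be the signed area of the quadrilateral formed by its values at the corners of $Q$, taken counterclockwise. By the shoelace formula, the contributions of the sides cancel in pairs, so
$$\sum_Q\operatorname{ar}_Q\Psi=0.\tag{9}$$
On vertex and face cells, $\operatorname{ar}_Q\Phi=0$. On the cell of an edge not touching $W$,
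$$\operatorname{ar}_Q\Phi=(h_j-h_i)(h_j-h_i+\bar J_{ij})\ge\tfrac12|\nabla\Phi|_Q^2-\tfrac12\bar J_{ij}^{\,2}.\tag{10}$$

*Step 3: truncation.* For a corner $x=(i,f)$, put
$$G(x)=\max_{y\sim x}|g(x)-g(y)|+\mathbf 1_{\{i\in W\}}+\delta .$$
Let $\mathcal M(x)\ge G(x)$ be the largest average of $G$ over a ball centered at $x$. We use two standard inequalities [14], with constants independent of $L$:
$$\|\mathcal M\|_p\le C\|G\|_p\quad(3/2\le p\le2),\qquad|g(x)-g(y)|\le C\operatorname{dist}(x,y)\big(\mathcal M(x)+\mathcal M(y)\big).$$

Let $\mathcal M_Q$ be the maximum of $\mathcal M$ over the corners of $Q$. Let $0<s\le s_0$, where $s_0<1$ is a small constant. Call $Q$ *good* if $\mathcal M_Q\le s$, and *bad* otherwise. The restriction of $\alpha$ to $\{\mathcal M\le s\}$ is $Cs$-Lipschitz, so it extends to a $Cs$-Lipschitz function $\alpha_s$ on $\mathbb T$. Applying (9) to $\alpha_s+\mathrm i\,\theta$ gives
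$$\sum_{Q\text{ good}}\operatorname{ar}_Qg\le Cs\sum_{Q\text{ bad}}|\nabla g|_Q.\tag{11}$$

On a good cell with a corner $x_1$, we have $|\nabla g|_Q\le s$ and
$$\Phi/\Phi(x_1)=1+g-g(x_1)+O(|\nabla g|_Q^2).$$
Thus $|\operatorname{ar}_Qg|\le Cs|\nabla g|_Q^2$ on good vertex and face cells. Good edge cells do not touch $W$, so (10) gives on them
$$\operatorname{ar}_Qg\ge(\tfrac18-Cs)|\nabla g|_Q^2-C\delta^2 .$$

If $Q$ is a good vertex or face cell, its largest increment occurs on a side of some edge cell $Q'$. Then $|\nabla g|_Q^2$ is at most $|\nabla g|_{Q'}^2$, and also at most $s|\nabla g|_{Q'}$. We use the first bound if $Q'$ is good and the second if it is bad. For small $s_0$, inequality (11) now yields
$$\sum_{\mathcal M_Q\le s}|\nabla g|_Q^2\le Cs\sum_{\mathcal M_Q>s}|\nabla g|_Q+C\delta^2\,\#\{Q:\mathcal M_Q\le s\}.\tag{12}$$

*Step 4: lowering the exponent.* Let $0<\varepsilon\le1/2$, and put $p=2-\varepsilon$ and $\Sigma=\sum_Q\mathcal M_Q^p$. Multiply (12) by $\varepsilon s^{-1-\varepsilon}$ and integrate over $(0,s_0)$. Using (8), together with $\mathcal M_Q\ge\max\{\delta,|\nabla g|_Q\}$ and $L^2\delta^p\le1$, we obtain
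$$\sum_Q|\nabla g|_Q^2\,\mathcal M_Q^{-\varepsilon}\le C\varepsilon\Sigma+Ck,$$
with $C$ independent of $\varepsilon$.

Let $0<\beta<1$. Distinguishing whether $|\nabla g|_Q\le\beta\mathcal M_Q$ shows that
$$|\nabla g|_Q^p\le\beta\mathcal M_Q^p+\beta^{-1}|\nabla g|_Q^2\,\mathcal M_Q^{-\varepsilon}.$$
The maximal inequality therefore gives
$$\Sigma\le C\sum_Q|\nabla g|_Q^p+Ck\le C(\beta+\varepsilon/\beta)\Sigma+Ck/\beta .$$
Choose $\beta$ small and then $\varepsilon$ small. This gives $\Sigma\le Ck$ for a fixed $p<2$.

Proposition 9, applied on $\mathbb T$ to a constant multiple of $\alpha$, now gives $\max\alpha-\min\alpha\le C\sqrt k$. Finally, $\max\alpha\ge\log\max h$, and $\min\alpha\le\log\min h$ by the normalization of $\psi$. ∎

**Proof (of Theorem 4)** (a) For $d=1$, use the Markov chain tree theorem. By (1), the weight of each spanning tree changes by a factor between $\lambda^{-k}$ and $\lambda^k$. Hence $\tilde\pi_i/\tilde\pi_j\le\lambda^{2k}$.

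For $d\ge3$, apply (7) and Proposition 9 with $p=2$ to a constant multiple of $\log h$.

For $d=2$, choose $c$ so small that $k\le c(\log N)^2$ implies $\exp(C\sqrt k)<L^{1/4}$, with $C$ from Proposition 10. Then also $k\le L^{1/4}$. Consider the factors $w_{ij}^s$ for $0\le s\le1$. The ratio $\max h/\min h$ is continuous in $s$ and equals $1$ at $s=0$. By Proposition 10, it never lies in $(\exp(C\sqrt k),L^{1/4}]$. So it is at most $\exp(C\sqrt k)$ at $s=1$.

For the converse, let $r$ be the largest integer with $(2r+1)^d\le k$. Use the homesick factors toward $o$ in $B(o,r)$ only. The resulting chain is reversible, and $\tilde\pi_i$ is proportional, up to bounded factors, to $\lambda^{-\min\{\operatorname{dist}(i,o),r\}}$. Hence $\tilde\pi_o\ge c/(1+N\lambda^{-r})$, which is the stated bound.

(b) Ball volumes are submultiplicative, so $N\le|B(e,r)|^{\lceil\operatorname{diam}/r\rceil}$. For $1\le r\le\operatorname{diam}$, this gives $|B(e,r)|\ge e^{r/(2C_0)}$. Therefore $\operatorname{rad}(v)\le2C_0\log v+1$. By (7) and Proposition 9 with $p=2$, the oscillation of $\log h$ is at most $C\log(2k)$. ∎

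## 6 Conclusions and further problems

For locally homogeneous networks, one number decides whether bounded changes of the weights can break democracy. When they can, a ball of logarithmic radius is enough. The following questions remain open.

(a) Which groups have $\lambda_c>1$? Theorem 3 places this property strictly between non-amenability and exponential growth. We do not know whether it can depend on the generating set.

(b) The rates in Theorem 2(a) and (b) use only balls of radius $r_n$. For which networks does $\lambda<\lambda_c$ imply $\|\tilde\pi\|_\infty\le N^{-c}$?

(c) Propositions 5 and 6 hold for all networks, but their hypotheses concern all agents at once. What replaces Theorem 2 when the agents have different surroundings?
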